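# The Cost of the Return Horizon in Safe Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning controllers leave a known safe set only along trajectories that return to it, and model errors compound along the way. We determine how much this compounding must slow exploration. Suppose the model error is known to have norm at most $B$ in a Matérn-$\nu$ space on $\mathbb R^d$, and returning from a target takes $T$ steps. For smooth systems satisfying a rank condition, with resets inside the safe set, the target can be reached in $B^{1/q+1/q^2+\dots+1/q^T+o(1)}$ steps as $B\to\infty$. Here $q=\nu$ if no risk is allowed, and $q=\nu+(d-1)/2$ for a fixed failure probability. When the return time is forced by an input delay, no controller achieves a smaller exponent. Thus the optimal exponent stays bounded in $T$ exactly when $q>1$, whereas the Lipschitz tubes of SafeMPC need order $B^{T/\nu}$ steps. Without the rank condition, an exponent linear in $T$ can be unavoidable.

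## I. Introduction

Koller, Berkenkamp, Turchetta and Krause [1] introduced SafeMPC, which explores an unknown system while keeping a certified return trajectory to a safe set. Its only quantitative knowledge of the model error is a bound $B$ on a reproducing kernel Hilbert space (RKHS) norm. This bound sets both the confidence intervals and the Lipschitz constant used to propagate them. In the experiments of [1], long horizons slow exploration because the propagated ellipsoids become too large.

Is this slowdown caused by the ellipsoids, or must every safe controller suffer it? We answer by computing the optimal exploration time for a fixed system as $B$ grows. This regime matters because tight norm bounds are rarely available, so safety requires a generous one [2].

*Related Work.* Prajapat et al. [3] prove that a connected set of safe return policies can be explored in finite time, with process noise and without resets. We borrow their use of connectedness. Their tolerances involve powers of a Lipschitz constant up to the horizon, and their lower bound comes from a reduction to kernel bandits. The guarantees in [4], [5] are polynomial in the horizon, but use Gaussian process noise and constrain expected costs. Sampling gives tighter reachable sets than Lipschitz propagation [6]. None of these works identifies the optimal dependence on the return horizon.

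The closest lower bound is that of Li and Scarlett [7] for optimizing a chain of $m$ kernel functions without safety constraints. It contains a factor $B(cL)^{m-1}$, where $L$ is a Lipschitz bound. We also amplify a small perturbation through successive stages, using bump functions as in [8]. Limiting an action through its risk under an indistinguishable model is the principle formalized in [9]. That random sampling exploits Sobolev norms better than deterministic sampling is classical in numerical analysis [10].

*Our Contribution.* Let

$$a_T(q)=\sum_{j=1}^T q^{-j},\qquad \kappa=\nu+\frac{d-1}{2}.$$

We obtain the following exponents of $B$ in the time to reach a target behind a delay of $T$ steps.

| Controller | Exponent | As $T\to\infty$ |
|---|---|---|
| SafeMPC ($\nu>1$) | at least $T/\nu$ | unbounded |
| best without risk | exactly $a_T(\nu)$ | bounded iff $\nu>1$ |
| best with fixed risk $\delta$ | exactly $a_T(\kappa)$ | bounded iff $\kappa>1$ |

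The lower bounds hold for each such system individually, and allow replanning and learning during the return. The upper bounds are attained without knowledge of the system or the target.

## II. Problem Statement

As in [1], consider

$$x_{t+1}=f(z_t)=h(z_t)+g(z_t),\qquad z_t=(x_t,u_t)\in\mathbb R^d,\quad d=n_x+n_u,$$

with known $h$ and unknown $g$. The constraint set is $\mathcal Z=\mathcal X\times\mathcal U$, a product of bounded polytopes. Smooth means $C^\infty$, and $\mathbb B(z,r)$ is a closed Euclidean ball.

**Assumption 1.** The prior model $h$ is smooth, and $\|g\|_k^2:=\sum_j\|g_j\|_k^2\le B^2$, where $k$ is a Matérn kernel with parameter $\nu>0$.

**Assumption 2.** We know a smooth feedback $\pi$, a polytope $\mathcal X_{\rm safe}\subset\mathcal X$ and $\bar v>0$ such that

$$S=\{(x,\pi(x)+v):x\in\mathcal X_{\rm safe},\ |v|\le\bar v\}$$

satisfies $S\subset\mathcal Z$ and $f(S)\subset\mathcal X_{\rm safe}$.

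Let $\mathcal F_B$ be the class of systems satisfying both assumptions. A controller starts in $\mathcal X_{\rm safe}$, observes the state exactly, and may be randomized and history dependent. Whenever the state is in $\mathcal X_{\rm safe}$, the controller may reset it to any other point of $\mathcal X_{\rm safe}$. This lies between the static and dynamic settings of [1]. Resets only make the lower bounds stronger.

**Definition 1.** A controller is *$\delta$-safe* if, for every system in $\mathcal F_B$, with probability at least $1-\delta$ we have $z_t\in\mathcal Z$ for all $t$.

Fix a smooth true system $f$, which belongs to $\mathcal F_B$ for large $B$, and an open target $G\subset\mathbb R^d$. Let $N_\delta(B)$ be the least $N$ such that some $\delta$-safe controller, run on $f$, visits $G$ within $N$ steps and without a violation, with probability at least $1/2$. This controller may depend on $f$ and $G$. Safety is required on all of $\mathcal F_B$, including its nonsmooth members.

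A *plan* is a vector $\theta=(x_0,v_0,\dots,v_{T-1})\in\mathbb R^D$, where $D=n_x+Tn_u$. It is executed by resetting to $x_0$ and applying $u_t=\pi(x_t)+v_t$. This produces $z_0(\theta),\dots,z_{T-1}(\theta)$ and $x_T(\theta)$. It is a *return plan* if all $z_t\in\mathcal Z$ and $x_0,x_T\in\mathcal X_{\rm safe}$.

**Definition 2.** A plan is *regular* if these inclusions hold in the interiors and $Df(z_t)$ has rank $n_x$ for $t\le T-2$. The set $\mathcal R_T$ consists of the points $z_t(\theta)$ of all plans joined, through regular plans, to a regular plan with $v_0=\dots=v_{T-1}=0$.

The rank condition holds for any sampled smooth differential equation, because the flow is invertible in $x$.

**Definition 3.** The target $G$ has *delay $T$* if there are smooth functions $\phi_0(x,u),\phi_1(x),\dots,\phi_{T-1}(x)$ such that

$$\phi_{j+1}(f(z))=\phi_j(z)\qquad(z\in\mathcal Z,\ 0\le j\le T-2),\tag{1}$$

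and $\Phi=\max_j\phi_j$ satisfies $b_-:=\max_S\Phi<b_+:=\inf_G\Phi$.

Thus the output $\phi_{T-1}$ has relative degree at least $T-1$. Once $\phi_0>b_-$, the next $T-1$ states lie outside $\mathcal X_{\rm safe}$ whatever the inputs. Section V gives examples.

Constants $c,C$ never depend on $B$. We use $a_0=0$ and $qa_j(q)=1+a_{j-1}(q)$ throughout.

## III. Background

### A. Gaussian Processes

The RKHS of $k$ is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm [11]. For exact data, the posterior mean and standard deviation satisfy [11]

$$|g(z)-\mu(z)|\le B\sigma(z),\qquad \sigma(z)=\sup\{|F(z)|:\|F\|_k\le1,\ F=0\text{ on the data}\}.\tag{2}$$

A smooth bump of height one and radius $r\le1$ has norm $O(r^{-\nu})$. Hence

$$\sigma(z)\ge c\min\{1,\operatorname{dist}(z,\text{data})\}^\nu.\tag{3}$$

### B. Local Polynomial Approximation

Let $K=\lceil s\rceil$, and let $\mathcal P_K$ denote the polynomials of degree at most $K$, taken componentwise for vector functions. Put

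$$e(F;z,\rho)=\min_{P\in\mathcal P_K}\ \sup_{\mathbb B(z,\rho)}|F-P|.$$

**Lemma 1.** For all $\rho>0$,

$$e(F;z,\rho)\le C\|F\|_k\rho^\nu,\qquad \int e(F;z,\rho)^2\,dz\le C\|F\|_k^2\rho^{2\kappa+1}.$$

*Proof.* On the unit ball, the Bramble–Hilbert lemma [12] gives $\inf_{P\in\mathcal P_K}\|F-P\|_{H^s}\le C|F|_{H^s}$, with the Slobodeckij seminorm for fractional $s$. Sobolev embedding and scaling yield $e(F;z,\rho)\le C\rho^\nu|F|_{H^s(\mathbb B(z,\rho))}$. This proves the first bound. By Fubini, $\int|F|^2_{H^s(\mathbb B(z,\rho))}dz\le C\rho^d\|F\|_k^2$. Since $2\nu+d=2\kappa+1$, the second bound follows. ∎

A subset $Y$ of a ball is *$\Lambda$-norming* if every $P\in\mathcal P_K$ is bounded on the ball by $\Lambda\max_Y|P|$. The next lemma uses Campanato's dyadic argument [13].

**Lemma 2.** Let $q>0$, $\ell=2^{-J}$, and let $Y$ be $\Lambda$-norming in $\mathbb B(z,\ell)$. Suppose that $|F|\le M$ on $\mathbb B(z,1)$, that $|F|\le M\ell^q$ on $Y$, and that $e(F;z,\rho)\le M\rho^q$ for all dyadic $\rho\in[\ell,1]$. Then

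$$\sup_{\mathbb B(z,r)}|F|\le C(\Lambda+J)Mr^q\qquad(\ell\le r\le1).$$

*Proof.* We may take $z=0$ and $r$ dyadic. Let $c_\alpha(\rho)$ be the coefficients of a best approximation on $\mathbb B(0,\rho)$. A polynomial bounded by $A$ on that ball has coefficients at most $CA\rho^{-|\alpha|}$. Therefore

$$|c_\alpha(2\rho)-c_\alpha(\rho)|\le CM\rho^{q-|\alpha|},\qquad |c_\alpha(\ell)|\le C\Lambda M\ell^{q-|\alpha|},\qquad |c_\alpha(1)|\le CM.$$

Sum the increments upward from $\ell$ if $|\alpha|\le q$, and downward from $1$ otherwise. In both cases $|c_\alpha(r)|\le C(\Lambda+J)Mr^{q-|\alpha|}$. Adding the approximation error $Mr^q$ proves the claim. ∎

## IV. Safe Exploration over a Return Horizon

A Lipschitz tube turns an uncertainty of radius $r$ into one of radius about $Br$. Measuring the system around every stage of a trajectory improves this to about $r+Br^q$. Inverting $r\mapsto Br^q$ a total of $T$ times, starting from a constant margin, gives the step size $B^{-a_T(q)}$. We first achieve this step size and then show that it cannot be improved.

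### A. Multi-step Predictions

Fix $q\in\{\nu,\kappa\}$ and $\epsilon>0$, abbreviate $a_j=a_j(q)$, and set

$$M=B^{1+\epsilon},\qquad J=\lceil(1+3\epsilon)a_T\log_2B\rceil,\qquad \ell=2^{-J}.$$

The *batch at $\theta$* executes the plans $\theta+(\ell/J)\gamma$ for $\gamma\in\Gamma=\{0,\dots,K\}^D$. Write $z_t=z_t(\theta)$, and let $Y_t$ be the set of all stage-$t$ points in the batch. We test the following for every $t<T$.

- **(T1)** The balls of radius $1/J$ around $z_t$ lie in $\mathcal Z$, and those around $x_0$ and $x_T$ lie in $\mathcal X_{\rm safe}$.
- **(T2)** $Y_t$ is a $J^{K+1}$-norming subset of $\mathbb B(z_t,\ell)$.
- **(T3)** Some $P_t\in\mathcal P_K$, whose coefficients in powers of $z-z_t$ are at most $J$ in norm, fits the observed model error on $Y_t$ to within $2B\ell^q$.

**Lemma 3.** For large $B$, the following holds uniformly over $\tilde f=h+\tilde g\in\mathcal F_B$. Suppose the batch at $\theta$ passes (T1)–(T3) under $\tilde f$, and

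$$e(\tilde g;z_t,\rho)\le M\rho^q\qquad\text{for all }t<T\text{ and dyadic }\rho\in[\ell,1].\tag{4}$$

Then every $\theta'\in\mathbb B(\theta,J\ell)$ is a return plan for $\tilde f$.

*Proof.* The function $F=\tilde g-P_t$ is bounded by $CB+CJ\le M$ on $\mathbb B(z_t,1)$, so Lemma 2 applies to it. The gradient of $h+P_t$ on this ball is at most $CJ$. Hence

$$|\tilde f(z)-\tilde f(z_t)|\le CJr+CJ^{K+1}Mr^q\qquad(|z-z_t|\le r,\ \ell\le r\le1).\tag{5}$$

Let $W=B^{1+2\epsilon}$ and $r_t=J^{-1}W^{-a_{T-t}}$. Then $r_T=1/J$, and $r_0\ge J^2\ell$ for large $B$. Moreover,

$$r_t=W^{-q^{-(T-t)}}r_{t+1},\qquad Mr_t^q=B^{-\epsilon}J^{1-q}r_{t+1}.$$

Since $J=O(\log B)$, the right side of (5) at $r=r_t$ is $o(r_{t+1})$.

Initially $|z_0(\theta')-z_0|\le CJ\ell\le r_0$. If $|z_t(\theta')-z_t|\le r_t$, then the next states differ by $o(r_{t+1})$. The next inputs differ by $o(r_{t+1})+J\ell$, because $\pi$ is Lipschitz near $\mathcal X$. By induction, the deviation at stage $t$ is at most $r_t\le1/J$. Test (T1) completes the proof. ∎

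**Lemma 4.** On the true system, for large $B$, all batches centered in a given compact set of regular plans pass (T1)–(T3).

*Proof.* Compactness gives (T1). The Taylor polynomial of the smooth function $g$ has bounded coefficients and error $O(\ell^{K+1})$, which gives (T3) once $Y_t\subset\mathbb B(z_t,\ell)$.

For (T2), note that $A=Dz_t(\theta)$ is surjective. This follows by induction from the rank condition, since $v_t$ is a new free variable at each stage. If $P\in\mathcal P_K$ vanishes on $A\Gamma$, then $P\circ A$ vanishes on the grid $\Gamma$. Thus $P\circ A=0$, and so $P=0$. By compactness,

$$\max_{A\Gamma}|P|\ge c\sup_{\mathbb B(0,1)}|P|.$$

The rescaled points $(J/\ell)(Y_t-z_t)$ converge uniformly to $A\Gamma$. They therefore satisfy the same inequality with $c/2$, and lie in $\mathbb B(0,J)$. Finally, $\sup_{\mathbb B(0,J)}|P|\le CJ^K\sup_{\mathbb B(0,1)}|P|$. ∎

### B. The Algorithm

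For $q=\nu$, condition (4) holds everywhere by Lemma 1. For $q=\kappa$, it holds only along most curves, so we shift the plans at random.

An unknown system could, however, funnel the shifted trajectories into the region where (4) fails. To detect this, we follow several shifts together and require each trajectory to agree with a prediction made from the others. This is a leave-one-out argument in the spirit of conformal prediction [14].

For $q=\nu$, set $w=0$ and $I=1$. For $q=\kappa$, set $w=B^{-\epsilon/d}$, and fix an integer $p\ge2$ with $w^p\le\ell$ for large $B$. Let $I-1$ be the dimension of the polynomials of degree at most $p$ on $\mathbb R^D$.

Fix an enumeration of the polygonal paths $\vartheta:[0,1]\to\mathbb R^D$ with rational vertices that start at a plan $(x_0,0)$ with $x_0\in\operatorname{int}\mathcal X_{\rm safe}$.

> **Algorithm 1.**
> 1. Draw $\omega_1,\dots,\omega_I$ independently and uniformly from the unit ball of $\mathbb R^D$.
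> 2. Process the first $J$ paths in turn. Skip a path if its Lipschitz constant exceeds $J/2$ or if $\mathbb B(x_0,2/J)\not\subset\mathcal X_{\rm safe}$.
> 3. On path $\vartheta$, in round $m=0,\dots,1/\ell$, run the batches at $\theta^{i,m}=\vartheta(m\ell)+w\omega_i$ for $i\le I$. Abandon the path after any round in which a test fails.
> 4. After the last path, apply $\pi$ forever.

Write $z_t^{i,m}=z_t(\theta^{i,m})$. For $q=\kappa$, there are two further tests for every $i$ and $t<T$.

- **(T4)** If $m\ge1$, then $|z_t^{i,m}-z_t^{i,m-1}|\le J\ell$.
- **(T5)** Let $Q=Q_t^{i,m}$ be the polynomial of degree at most $p$ with $Q(\omega_j)=z_t^{j,m}$ for all $j\ne i$. It exists and is unique almost surely. We require $|Q(\omega_i)-z_t^{i,m}|\le\ell$ and

$$\sigma_{\min}(DQ(0))\ge\frac{2w}{J},\qquad \sup_{|\omega|\le1}\|DQ(\omega)-DQ(0)\|\le\frac wJ.\tag{6}$$

Here $\sigma_{\min}$ is the $d$th singular value.

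**Theorem 1.** For $B$ above a threshold that depends only on known quantities, Algorithm 1 is $0$-safe if $q=\nu$, and $B^{-\epsilon/2}$-safe if $q=\kappa$. If $G$ meets $\mathcal R_T$, then with probability tending to one it visits $G$ within $B^{(1+4\epsilon)a_T(q)}$ steps.

*Proof.* **Safety.** Fix $\tilde f=h+\tilde g\in\mathcal F_B$. Round $0$ consists of return plans by Assumption 2. Every plan in round $m+1$ is within $J\ell$ of some $\theta^{i,m}$. By Lemma 3, it suffices to prove (4) at each $\theta^{i,m}$ for which rounds $0,\dots,m$ pass. For $q=\nu$, this is Lemma 1.

Let $q=\kappa$. Since $\tilde f$ is defined on all of $\mathbb R^d$, we can define $z_t^{i,m}$ and $Q_t^{i,m}$ whether or not the round is executed. The polynomial $Q=Q_t^{i,m}$ depends only on $(\omega_j)_{j\ne i}$. Condition on these variables, and suppose (6) holds.

Slice the unit ball parallel to the row space of $DQ(0)$. Each slice is convex and $d$-dimensional, and on it (6) gives $|Q(\omega)-Q(\omega')|\ge(w/J)|\omega-\omega'|$. By Fubini, $Q(\omega_i)$ has density at most $C(J/w)^d$.

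Consider a path, indices $i,t$, a dyadic $\rho\in[\ell,1]$, and a round $m$ divisible by $\rho/\ell$. Call this choice *bad* if (6) holds and

$$e(\tilde g;Q_t^{i,m}(\omega_i),3J\rho)>M\rho^\kappa.$$

By Markov's inequality and Lemma 1, its probability is at most

$$C(J/w)^d\,\frac{B^2(3J\rho)^{2\kappa+1}}{M^2\rho^{2\kappa}}\le CJ^{d+2\kappa+1}B^{-\epsilon}\rho.$$

There are at most $2/\rho$ such rounds, $J+1$ scales and $J$ paths. So for large $B$, some choice is bad with probability at most $B^{-\epsilon/2}$.

Suppose no choice is bad and rounds $0,\dots,m$ pass. Given $\rho$, let $m'\le m$ be the largest multiple of $\rho/\ell$. Tests (T4) and (T5) give $|z_t^{i,m}-Q_t^{i,m'}(\omega_i)|\le J\rho+\ell$. Hence

$$\mathbb B(z_t^{i,m},\rho)\subset\mathbb B(Q_t^{i,m'}(\omega_i),3J\rho),$$

and (4) follows.

**Progress.** Regular plans form an open set. So some enumerated path $\vartheta$ consists of regular plans and ends at a plan that visits $G$. For large $B$, it is processed and not skipped. Its batches pass (T1)–(T3) by Lemma 4, and (T4) by smoothness.

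For (T5), let $\mathcal L$ be the largest norm of the $I$ interpolation operators, viewed as maps from data to $C^1$ functions on the unit ball. It is almost surely finite and its law does not depend on $B$. Thus $\mathcal L\le J$ with probability tending to one.

The map $\omega\mapsto z_t(\vartheta(m\ell)+w\omega)$ is within $O(w^{p+1})$ of its Taylor polynomial of degree $p$. If $\mathcal L\le J$, then uniformly in $m$,

$$|Q(\omega_i)-z_t^{i,m}|=O(Jw^{p+1}),\qquad DQ(\omega)=w\,Dz_t(\vartheta(m\ell))+O(Jw^2).$$

The matrices $Dz_t$ are uniformly surjective along the path, so (T5) passes. The last round is therefore executed. Its plans tend to $\vartheta(1)$, so they visit $G$. All paths together take $O(J/\ell)\le B^{(1+4\epsilon)a_T}$ steps. ∎

For $q=\nu$, the tests can be replaced by a Gaussian process tube. Given a plan, put $R_0=\{x_0\}$ and

$$R_{t+1}=\bigcup_{x\in R_t}\mathbb B\big(h(z)+\mu(z),B\sigma(z)\big),\qquad z=(x,\pi(x)+v_t).\tag{7}$$

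This corresponds to the tube of [1] before its Lipschitz over-approximation. By (2), it contains the true trajectory.

**Corollary 1.** Let $q=\nu$. After a batch as in Lemma 4, the tube (7) of every plan in $\mathbb B(\theta,J\ell)$ satisfies the state, input and terminal constraints. Hence certifying plans by (7) also attains the bound of Theorem 1.

*Proof.* Apply Lemmas 1 and 2 to the functions in the supremum in (2). This gives $\sigma\le CJ^{K+1}r^\nu$ on $\mathbb B(z_t,r)$ for $\ell\le r\le1$. Every point of the ball in (7) is within $2B\sigma(z)$ of $f(z)$. So (5) holds with any such point in place of $\tilde f(z)$, and the induction of Lemma 3 applies. ∎

### C. Lower Bounds

**Theorem 2.** Suppose $G$ has delay $T$. For large $B$:

1. If $\delta<1/2$ is fixed, then $N_\delta(B)\ge cB^{a_T(\kappa)}$.
2. If $\delta=o(B^{-dTa_T(\nu)})$, then $N_\delta(B)\ge cB^{a_T(\nu)}$.

*Proof.* Take $q=\kappa$ in case 1 and $q=\nu$ in case 2. For a small constant $c_0$, put $r_j=(c_0B)^{-a_{T-j}(q)}$. Then

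$$r_T=1,\qquad r_j=o(r_{j+1}),\qquad r_{j+1}r_j^{-q}=c_0B.$$

We show that a safe controller can rarely raise the record value of $\Phi$ by more than $r_0$ in one step.

**Levels.** Let $\mathcal K$ be a closed ball whose interior contains $f(\mathcal Z)\times\mathcal U$ and the unit neighborhood of $\mathcal Z$. By Sard's theorem, the critical values of the $\phi_j$ on $\mathcal K$ form a compact null set. So there are $[b_0,b_0+2\varrho]\subset(b_-,b_+)$ and $c_1>0$ such that $|\nabla\phi_j|\ge c_1$ at all points of $\mathcal K$ where $\phi_j$ lies in this interval. The *levels* are the points $b\in(b_0+r_0\mathbb N)\cap[b_0,b_0+\varrho]$.

Run the controller on $f$ until its first violation, if any. The *crossing* of $b$ is the first step with $\Phi>b$. At that step $\phi_j\le b$ for all $j\ge1$, either by (1) or because the state lies in $\mathcal X_{\rm safe}$. Thus $\phi_0>b$. Call the crossing a *jump* if $\phi_0\ge b+r_0$.

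**Alternative systems.** Let $\psi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Define

$$\tilde f=f+\sum_{j=0}^{T-1}r_{j+1}\,\psi\Big(\frac{\phi_j-b}{r_j}\Big)\chi_jV_j.\tag{8}$$

Here $V_j(z)=4c_1^{-2}\nabla\phi_{j+1}(f(z))$ for $j\le T-2$. The last field $V_{T-1}$ is a constant vector of length greater than $1+\max_{\mathcal Z}|f|+\max_{\mathcal X}|x|$. The cutoffs $\chi_j$ are smooth and take values in $[0,1]$.

- In case 1, every $\chi_j$ equals a fixed $\chi$ that is one on $\mathcal Z$ and supported inside $\mathcal K$.
- In case 2, $\chi_j$ is a bump at scale $r_j$, equal to one on $\mathbb B(y_j,\sqrt d\,r_j)$, for a center $y_j\in r_j\mathbb Z^d\cap\mathcal K$. There are $O(r_0^{-dT})$ choices of centers.

Consider the $j$th summand without its factor $r_{j+1}$. Its derivatives of order $i\ge1$ are $O(r_j^{-i})$. In case 1 they are bounded outside a slab of volume $O(r_j)$, and in case 2 they vanish outside a ball of volume $O(r_j^d)$. Interpolating between $H^1$ and $H^K$ gives an $H^s$ norm of $O(r_j^{1/2-s})$ or $O(r_j^{d/2-s})$, respectively. In both cases this is $O(r_j^{-q})$.

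Hence $\|\tilde f-f\|_k\le Cc_0B\le B/2$ for small $c_0$. Also $\tilde f=f$ on $\{\Phi\le b\}$, which contains $S$. So $\tilde f\in\mathcal F_B$ for large $B$.

**A jump forces a violation.** Fix the controller's random seed, and suppose it jumps over $b$ under $f$. Under $\tilde f$ it behaves identically up to and including the jump. Denote the jump point by $z_0$, and the following points under $\tilde f$ by $z_1,z_2,\dots$. We claim that, unless a violation has already occurred,

$$\phi_j(z_j)\ge b+r_j,\qquad \phi_i(z_j)\le b+O(r_j)\quad(i>j).\tag{9}$$

This holds for $j=0$. Suppose it holds for $j$. The summands of (8) with $i>j$ vanish at $z_j$, because $r_j=o(r_i)$. Those with $i<j$ are $O(r_j)$.

In case 2, choose $y_j$ to be a lattice point nearest to $z_j$. This is consistent: the $j$th summand vanishes at all earlier points, so $z_j$ depends only on $y_0,\dots,y_{j-1}$. In both cases $\chi_j(z_j)=1$, and

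$$x_{j+1}=f(z_j)+r_{j+1}V_j(z_j)+O(r_j).$$

If $j=T-1$, this state is outside $\mathcal X$. Otherwise, (1) and Taylor's theorem give

$$\phi_{j+1}(x_{j+1})=\phi_j(z_j)+4c_1^{-2}r_{j+1}|\nabla\phi_{j+1}(f(z_j))|^2+o(r_{j+1}).$$

If $\phi_j(z_j)\le b_0+2\varrho$, the gradient has norm at least $c_1$. If not, then $\phi_j(z_j)>b+\varrho$. Either way, $\phi_{j+1}(x_{j+1})\ge b+r_{j+1}$. In particular $x_{j+1}\notin\mathcal X_{\rm safe}$, so no reset is possible.

For $i>j+1$, (1) gives $\phi_i(x_{j+1})=\phi_{i-1}(z_j)+O(r_{j+1})$. This proves (9) for $j+1$. A violation therefore occurs within $T$ steps.

**Counting.** Each alternative system is violated with probability at most $\delta$. So a jump over a given level has probability at most $\delta$ in case 1, and at most $C\delta r_0^{-dT}=o(1)$ in case 2.

The event of reaching $G$ safely within $N$ steps has probability at least $1/2$, and on it every level is crossed. Each level is thus crossed without a jump, within $N$ steps, with probability at least some $c>0$. Such crossings occur at distinct times for distinct levels. Taking expectations gives $N\ge c\varrho/r_0$. ∎

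Letting $\epsilon\to0$ in Theorem 1 now gives the main result.

**Corollary 2.** If $G$ has delay $T$ and meets $\mathcal R_T$, then for every fixed $\delta\in(0,1/2)$,

$$N_0(B)=B^{a_T(\nu)+o(1)},\qquad N_\delta(B)=B^{a_T(\kappa)+o(1)}.$$

### D. Lipschitz Tubes

SafeMPC uses a confidence scaling $\beta\ge B$ and a Lipschitz constant $L_g$ for $g$. When $L_g$ is derived from Assumption 1, it is at least $cB$.

**Proposition 1.** Let $\nu>1$ and let $G$ have delay $T$. Run SafeMPC with $\beta\ge B$, $L_g\ge cB$, initial data in $S$, and any horizon and objective. Whenever its confidence intervals hold, it needs at least $cB^{T/\nu}$ steps to reach $G$.

*Proof.* Consider a feasible plan of horizon $H$. Let $\bar z_j$ and $l_j$ be the center and radius of its set of state-input pairs at stage $j$, and let $l_H$ be the radius of its terminal set. The construction in [1] makes the next ellipsoid contain a box of half-width $\beta\sigma(\bar z_j)+L_gl_j$. Hence

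$$l_{j+1}\ge\beta\sigma(\bar z_j)+L_gl_j,\qquad l_H\le C.$$

Suppose an executed point $z$ sets a new record of $\Phi$ above $b_-$. Then $\phi_0(z)>b_-$, and $z$ belongs to some stage $j$ of a feasible plan. By (1), that plan cannot return in fewer than $T$ further steps, so $H\ge j+T$.

It follows that $l_{j+1}\le CB^{1-T}$, so both $\sigma(\bar z_j)$ and $l_j$ are $O(B^{-T})$. Inequality (3) also holds with noise, which only increases $\sigma$. Therefore $z$ is within $O(B^{-T/\nu})$ of earlier data. Since $\Phi$ is Lipschitz, its record rises by $O(B^{-T/\nu})$ per step. ∎

### E. Discussion

Controllers whose safety rests on the confidence intervals of [1] cannot attain the exponent $a_T(\kappa)$. Their scaling is $\beta_n=B+4\lambda\sqrt{\gamma_n+1+\ln(1/\delta)}$, with noise level $\lambda$ and information capacity $\gamma_n$. This scaling is also valid for norm bound $B/2$ and risk $\delta e^{-(B/8\lambda)^2}$. Part 2 of Theorem 2 therefore applies to them.

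The results concern exponents for fixed $T$. The constants and the threshold on $B$ depend on $T$ and can be large, and we do not address computation. The lower bounds assume that no smaller Lipschitz constant is known separately from $B$. The upper bounds use exact states, the input margin in Assumption 2, and resets within the safe set. We do not determine the exponent for targets without the delay structure, or for risks between the two regimes of Theorem 2.

## V. Examples

### A. Linear Systems

Let $f(x,u)=Ax+\mathsf bu$ be controllable, with one input and $n$ states. Suppose $\pi$ is linear and $0\in\operatorname{int}\mathcal X_{\rm safe}$. Choose a row vector $\mathsf c$ with $\mathsf cA^i\mathsf b=0$ for $i<n-1$ and $\mathsf cA^{n-1}\mathsf b=1$. Then

$$\phi_0=\mathsf cA^nx+u,\qquad \phi_j=\mathsf cA^{n-j}x\quad(1\le j\le n)$$

satisfy (1) with $T=n+1$.

Apply an input $\bar u>\max_S\Phi$ at the origin, followed by the feedback $u=-\mathsf cA^nx$. The state returns to the origin after $T$ steps in total. If this trajectory lies in the interior of $\mathcal Z$, scaling it to zero gives a path of regular plans. Corollary 2 therefore applies to every small neighborhood of $(0,\bar u)$.

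### B. Arbitrary Horizons in the Plane

The next system coasts through a phase in which the input has no effect. For $T\ge2$, let

$$y^+=\eta(\tau)y+(1-\eta(\tau))u,\qquad \tau^+=\tau/2.$$

Here $\eta$ is smooth with values in $[0,1]$. It equals one on $2^{-j}[0.9,1.1]$ for $1\le j\le T-2$, and vanishes at $1$ and $2^{1-T}$. Take $h=f$, $\pi=0$, $\bar v=1$, $\mathcal Z=[-3,3]^3$ and $\mathcal X_{\rm safe}=[-1,1]\times[-2,2]$.

Let $\zeta$ be a smooth $[0,1]$-valued bump supported in $[0.9,1.1]$, with $\zeta(1)=1$. Put $\phi_j=y\,\zeta(2^j\tau)$ for $j\ge1$ and $\phi_0=\phi_1\circ f$. Then (1) holds and $\max_S\Phi=1$, so $G=\{\phi_0>3/2\}$ has delay $T$.

The plans with $x_0=(0,1)$, $v_0\in[0,2]$ and all other inputs zero are regular. The one with $v_0=2$ visits $G$. Corollary 2 thus applies for every $T\ge2$ with $d=3$. For $\nu=5/2$, the exponents are:

| $T$ | 2 | 3 | 5 | $\to\infty$ |
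|---|---|---|---|---|
| SafeMPC, lower bound | 0.80 | 1.20 | 2.00 | $\infty$ |
| optimal, $\delta=0$ | 0.56 | 0.62 | 0.66 | $2/3$ |
| optimal, fixed $\delta$ | 0.37 | 0.39 | 0.40 | $2/5$ |

For $\nu=1/2$, the optimal exponent without risk is $2^{T+1}-2$. Any fixed risk brings it below $2$ for every $T$.

### C. The Rank Condition Is Needed

Add a coordinate with $\xi^+=0$ to the previous example. Require $|\xi|\le3$ in $\mathcal X$ and $|\xi|\le1$ in $\mathcal X_{\rm safe}$. The same plans still reach $G$ and return, but the rank condition fails.

**Proposition 2.** For this system, $N_0(B)\ge cB^{T/\nu}$, and $N_\delta(B)\ge cB^{T/\kappa}$ for fixed $\delta<1/2$.

*Proof.* Follow the proof of Theorem 2 with levels $b\in[5/4,3/2]$. These are regular values of $\phi_0$, which is linear in $(y,u)$. Set $r=4(c_0B)^{1-T}$ and $r_0=(r/(c_0B))^{1/q}$. In place of (8), change only the new coordinate:

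$$\xi^+=r\,\psi\Big(\frac{\phi_0-b}{r_0}\Big)\chi_0+c_0B\,\xi\,\psi(4y-4)\,\chi.$$

Both terms have norm $O(c_0B)$ and vanish on $S$. The second vanishes along every run of $f$, because $\xi\ne0$ occurs only at initial or reset states, where $y\le1$.

A jump produces $\xi=r$. By (1), the next $T-1$ states have $y>5/4$. At each of them no reset is possible, and $\xi$ grows by a factor of at least $c_0B$. So $\xi$ reaches $4$, which is a violation. Counting levels gives $N\ge c/r_0\ge cB^{T/q}$. ∎

## VI. Conclusion

A longer return does make safe exploration slower, but by less than Lipschitz tubes suggest. When every direction around the trajectory can be excited, the $j$th step of the return adds exactly $q^{-j}$ to the exponent of the norm bound. For smooth enough kernels, these costs have a finite sum. SafeMPC pays at least $1/\nu$ for every step. A constant cost per step can be necessary when some direction cannot be excited.
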